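# The limits of spatial adaptation for free knot tensor product splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stone and Huang (2002) studied maximum likelihood estimation with tensor product splines whose knots are chosen from the data, subject to a bounded mesh ratio. We determine how much such knot selection can achieve over a Besov ball $B^s_{p,\infty}$ in $L\ge2$ variables, where $1\le p<2$, $L/p<s<m-1+1/p$, and $m$ is the spline order. Put $\tau=1/p-1/2$, $\sigma=s-L\tau$ and $\beta=s-(L-1)\tau$. With mesh ratio at most $M\in[2m,\infty]$, the best rate for the squared $L_2$ error is
$$(nM^L)^{-2\sigma/(2\sigma+L)}+n^{-2\beta/(2\beta+L)}.$$
Maximum likelihood attains this rate in density estimation and generalized regression. In Gaussian regression, no least squares fit of dimension at most $\sqrt n$ improves on it, even if its knots are chosen with knowledge of the regression function. Thus a bounded mesh ratio gives only the rate of linear estimators, and unrestricted knots still miss the minimax rate by a power of $n$. We also treat sums of tensor products with separate knots. When the error is measured both in $L_2$ and at the design points, least squares needs $n^{(L-1)/(2s+L)}$ summands, up to a logarithmic factor, to reach the minimax rate.

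*MSC:* primary 62G08; secondary 62G07, 41A15

*Keywords:* Besov spaces; Free knot splines; Lower bounds; Maximum likelihood; Mesh ratio; Tensor products

## 1. Introduction

Knots are left free so that a spline can put its resolution where the unknown function is rough. Stone and Huang (2002), extending Huang (2001), gave a theory for this practice in concave extended linear models. They maximize the likelihood over tensor product spline spaces $\mathbb G_\gamma$ of dimension $N$, where the knot vector $\gamma$ has a bounded mesh ratio. Under regularity conditions, their estimate of the function $\eta$ satisfies
$$\|\hat\eta-\eta\|^2=O_P\Big(\inf_\gamma\rho_\gamma^2+\frac{N\log n}{n}\Big),\qquad \rho_\gamma=\inf_{g\in\mathbb G_\gamma}\|g-\eta\|_\infty. \tag{1.1}$$
This compares the selected knots with the best admissible ones. It does not say how good those knots are, what the mesh condition costs, or whether another selection rule could do much better.

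Besov balls with $p<2$ are the usual test of spatial adaptation. Put $\tau=1/p-1/2$. In $L$ variables the minimax squared error is of order $n^{-2s/(2s+L)}$, whereas linear estimators behave as if the smoothness were $s-L\tau$; see Stone (1982), Delyon and Juditsky (1996), Donoho and Johnstone (1998) and Suzuki and Nitanda (2021). In one variable, unrestricted free knots recover the full order of approximation (Petrushev, 1988). In any number of variables, so does the selection of individual basis functions (Birgé and Massart, 2000), which leads to minimax estimators by model selection (Barron et al., 1999).

A knot of a tensor product, however, is a whole hyperplane. This familiar drawback is avoided by methods such as that of Friedman (1991). Magueresse and Badia (2025) use sums of overlapping free knot tensor products, and they remark on how limited the theory of free knots is in several variables. The sharp statistical results of Shen et al. (2022) concern one variable. We know of no earlier determination of the Besov rate for free knot tensor products or for their sums.

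The purpose of this paper is to find these rates. Under the assumptions of Section 2, the squared error is of order $n^{-2a/(2a+L)}$, with $a$ as follows.

| Method | $a$ | Rate for $L=2$, $p=1$, $s=3$, cubic splines |
|---|---|---|
| Free knots, bounded mesh ratio | $s-L\tau$ | $n^{-2/3}$ |
| Free knots, any mesh ratio | $s-(L-1)\tau$ | $n^{-5/7}$ |
| Minimax estimator | $s$ | $n^{-3/4}$ |

Freeing the knots on all $L$ axes therefore recovers the loss due to exactly one axis. The reason is that $J$ knots per axis can resolve about $J$ small features in general position, although the space has dimension about $J^L$. We obtain the whole transition from the first row to the second as the mesh ratio grows. We also obtain the transition from the second row to the third as more tensor products are added together.

An approximation bound alone does not give a statistical lower bound, because a selection rule might use many knots and place them so that the fit picks up little noise. Our lower bounds hold simultaneously for all knot positions, which excludes this. They are proved for unpenalized least squares in Gaussian regression, and they do not apply to estimators that shrink or threshold the coefficients. The upper bounds cover both statistical contexts of Stone and Huang, with the number of knots chosen according to $s$ and $p$.

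Section 2 states the results. Section 3 treats approximation, and Section 4 proves the statistical bounds. The lemmas of Section 3 are proved in the Appendix.

We write $\|\cdot\|_q$ for the Lebesgue $L_q$ norm on $[0,1]^L$ and $\operatorname{dist}_q$ for the corresponding distance, and we omit $q$ when $q=2$. The empirical distribution, mean, inner product and norm are $P_n$, $E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $L,m,s,p,q$ and the constants of the statistical model. They do not depend on $n$, $\eta$, the knots, the mesh ratio or the number of summands.

## 2. Main results

### 2.1. Setup

Fix integers $L,m\ge2$ and numbers $p,s$ with
$$1\le p<2,\qquad L/p<s<m-1+1/p .$$
Let $\mathcal B$ be the set of continuous functions on $[0,1]^L$ with
$$\|\eta\|_p+\sup_{t>0}t^{-s}\omega_m(\eta,t)_p\le1,$$
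where $\omega_m$ is the modulus of smoothness of order $m$. These functions are uniformly bounded. For $2\le q\le\infty$, set
$$\tau_q=1/p-1/q,\qquad \sigma_q=s-L\tau_q>0 .$$
Write $\tau=\tau_2$, $\sigma=\sigma_2$ and $\beta=\sigma+\tau$. Then $\sigma>L/2$ and $0<\tau\le1/2$.

A knot sequence is a list $0<t_1\le\dots\le t_J<1$, with $J\ge0$, in which no value occurs more than $m-1$ times. Knots are always counted with multiplicity. Put $t_j=0$ for $j\le0$ and $t_j=1$ for $j>J$. The *spans* of the sequence are $t_{j+m-1}-t_j$ for $2-m\le j\le J$. Its *mesh ratio* is the largest span divided by the smallest. This is the ratio bounded in (3.1) of Stone and Huang (2002).

For a vector $\gamma$ of $L$ knot sequences, let $\mathbb G_\gamma$ be the tensor product of the corresponding spline spaces of order $m$. Let $\Gamma(M)$ consist of the vectors whose sequences all have mesh ratio at most $M$. The numbers of knots are arbitrary and may differ between axes, and $M=\infty$ means no restriction. Let $\Gamma(J,M)\subset\Gamma(M)$ consist of the vectors with $J$ knots on every axis.

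We observe $n$ independent copies of a random element $W$. Let $U$ be a $[0,1]^L$-valued function of $W$. The model space $\mathbb H$ consists either of all continuous functions on the cube or of those with integral zero. For a log-likelihood $l(h,W)$, put $\ell(h)=E_nl(h,W)$ and $\Lambda(h)=El(h,W)$. The target $\eta\in\mathcal B\cap\mathbb H$ may depend on $n$.

**Condition 2.1.** The density of $U$ lies between two positive constants, and the following hold.

(i) The function $\ell$ is concave on $\mathbb H$.

(ii) For each fixed $b$, we have $\Lambda(\eta)-\Lambda(h)\asymp\|h-\eta\|^2$ for $h\in\mathbb H$ with $\|h\|_\infty\le b$.

(iii) We have $l(h,W)=\varphi(h(U),W)-\kappa(h)$, where $\kappa$ is nonrandom and continuous in the supremum norm. There is a $T=T(W)\ge1$ with $E(e^{T/C}\mid U)\le C$ such that, for each $b$, the function $\varphi(\cdot,W)$ has Lipschitz constant at most $C_bT$ on $[-b,b]$.

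This condition holds for density estimation and for generalized regression under the assumptions of Stone and Huang (2002), namely their Assumption 4.1 and their Assumptions 4.2–4.6, respectively, with fixed constants. Parts (i) and (ii) follow from the second derivative calculations in their Sections 4.2 and 4.3. For (iii) in density estimation, take $\varphi(a,W)=a$, $\kappa(h)=\log\int e^h$ and $T=1$. In generalized regression take, in their notation, $\varphi(a,W)=B(a)Y-C(a)$, $\kappa=0$ and $T=1+|Y|$.

The lower bounds concern the following special case.

**Condition 2.2.** We have $W=(U,Y)$ and $Y=\eta(U)+\xi$, where $\xi$ is standard normal and independent of $U$. The density of $U$ is fixed and lies between two positive constants.

### 2.2. One tensor product

**Theorem 2.1** (Approximation error). *For $J\ge1$, $2m\le M\le\infty$ and $2\le q\le\infty$,*
$$\sup_{\eta\in\mathcal B}\ \inf_{\gamma\in\Gamma(J,M)}\operatorname{dist}_q(\eta,\mathbb G_\gamma)\asymp (JM)^{-\sigma_q}+J^{-(\sigma_q+\tau_q)} .$$
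*The same holds if the infimum is over all $\gamma\in\Gamma(M)$ with $\dim\mathbb G_\gamma\le(J+m)^L$.*

Now let $M=M_n$, and define
$$\varepsilon_n^2(M)=(nM^L)^{-2\sigma/(2\sigma+L)}+n^{-2\beta/(2\beta+L)},\qquad M_n^*=n^{\tau/\{\sigma(2\beta+L)\}} .$$
The two terms are equal at $M=M_n^*$.

**Theorem 2.2** (Maximum likelihood). *Suppose that Condition 2.1 holds, that $2m\le M\le M_n^*$, and that $J^L\asymp n\varepsilon_n^2(M)$. With probability tending to one, $\ell$ attains its maximum over $\bigcup_{\gamma\in\Gamma(J,M)}\mathbb G_\gamma\cap\mathbb H$, and every maximizer satisfies*
$$\|\hat\eta-\eta\|\le C\varepsilon_n(M).$$

For $M>M_n^*$ we have $\varepsilon_n(M)\asymp\varepsilon_n(M_n^*)$, so the rate $\varepsilon_n(M)$ is attained within the subfamily $\Gamma(J,M_n^*)$. In all cases the dimension used is $O(n^{L/(2\sigma+L)})=o(\sqrt n)$.

**Theorem 2.3** (Arbitrary knot selection). *Let $2m\le M\le\infty$. There are functions $\eta_n\in\mathcal B$ for which, under Condition 2.2, the following has probability tending to one. For every $\gamma\in\Gamma(M)$ with $\dim\mathbb G_\gamma\le\sqrt n$, every least squares fit $\hat\eta_\gamma\in\mathbb G_\gamma$ satisfies*
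$$\|\hat\eta_\gamma-\eta_n\|\ge c\,\varepsilon_n(M).$$

The dimension restriction includes the whole range $N^2/n\to0$ considered by Stone and Huang. The theorems have three consequences for (1.1).

- For bounded $M$, the case $q=\infty$ of Theorem 2.1 shows that the worst case over $\mathcal B$ of the bound in (1.1) is at least of order $(\log n/n)^{2\sigma_\infty/(2\sigma_\infty+L)}$. Theorem 2.2 improves this by a power of $n$ for the same method, and Theorem 2.3 shows that the improvement is best possible.
- A further power of $n$ is gained by letting the mesh ratio grow to $M_n^*$. In the example of Section 1, $M_n^*=n^{1/28}$.
- Relaxing the mesh condition beyond $M_n^*$ gains nothing in rate.

### 2.3. Sums of tensor products

Let $\mathcal S(R)$ be the family of sums of at most $R$ spaces $\mathbb G_\gamma$, each with its own $\gamma\in\Gamma(\infty)$.

**Theorem 2.4** (Approximation by sums). *For $R\ge1$ and $N\ge m^L$,*
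$$\sup_{\eta\in\mathcal B}\ \inf_{\mathbb G\in\mathcal S(R),\ \dim\mathbb G\le N}\operatorname{dist}(\eta,\mathbb G)\asymp N^{-\beta/L}R^{-\tau}+N^{-s/L}.$$

Let $R=R_n$, and define
$$\delta_n^2(R)=\big(n^{\beta}R^{L\tau}\big)^{-2/(2\beta+L)},\qquad R_n^*=n^{(L-1)/(2s+L)} .$$
Then $\delta_n(1)=\varepsilon_n(\infty)$, and $\delta_n^2(R_n^*)=n^{-2s/(2s+L)}$ is the minimax rate.

**Theorem 2.5** (Estimation with sums).

(i) *Suppose that Condition 2.1 holds and that $1\le R\le R_n^*$. There is a finite subfamily of $\mathcal S(R)$, not depending on $\eta$, such that the maximum likelihood estimate over its union, intersected with $\mathbb H$, exists with probability tending to one and satisfies*
$$\|\hat\eta-\eta\|+\|\hat\eta-\eta\|_n=O_P(\delta_n(R)).$$

(ii) *Suppose that $1\le R=o(R_n^*/\log n)$. There are functions $\eta_n\in\mathcal B$ for which, under Condition 2.2, the following has probability tending to one. For every $\mathbb G\in\mathcal S(R)$, of any dimension, every least squares fit $\hat\eta\in\mathbb G$ satisfies*
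$$\|\hat\eta-\eta_n\|+\|\hat\eta-\eta_n\|_n\ge c\,\delta_n(R).$$

## 3. Approximation by free knot tensor products

The four lemmas in this section are proved in Appendix A. The first two construct good spaces.

**Lemma 3.1.** *Let $\eta\in\mathcal B$, $J\ge1$, $2m\le M\le\infty$ and $2\le q\le\infty$. There are $\gamma\in\Gamma(J,M)$ and $g\in\mathbb G_\gamma$ with $\|g\|_\infty\lesssim1$ and*
$$\|g-\eta\|_q\lesssim(JM)^{-\sigma_q}+J^{-(\sigma_q+\tau_q)}.$$

**Lemma 3.2.** *Let $J$ be a power of two, let $R\ge1$, and put $K=\min(RJ,J^L)$. There is a family of at most $\exp(CJ^L)$ spaces in $\mathcal S(R)$, each of dimension at most $CJ^L$, with the following properties.*

(i) *For each $\eta\in\mathcal B$, one of the spaces contains a $g$ with $\|g\|_\infty\lesssim1$ and $\|g-\eta\|\lesssim J^{-\sigma}K^{-\tau}$.*

(ii) *Every $u$ in the linear span of their union satisfies $\|u\|_\infty^2\lesssim J^LK^{2\tau}\|u\|^2$.*

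We next describe the functions that are hard to approximate. Let $\chi$ be the $m$th derivative of a nonzero smooth function with compact support in $(0,1)$, and set
$$\psi(x)=\prod_{l=1}^L\ \sum_{k=0}^{m-1}\chi(mx_l-k).$$
For an open cube $Q\subset[0,1]^L$, let $\psi_Q$ be the copy of $\psi$ carried to $Q$ by translation and dilation. A sum of $k$ such functions on disjoint cubes of side $h$ has $L_q$ norm of order $(kh^L)^{1/q}$. Its $L_p$ modulus of smoothness at $t$ is at most $C\min\{1,(t/h)^m\}(kh^L)^{1/p}$. Hence, for a small fixed $c$,
$$\eta=c\,h^s(kh^L)^{-1/p}\sum_Q\psi_Q\quad\text{satisfies}\quad \eta\in\mathcal B,\qquad\|\eta\|_q\asymp h^{\sigma_q}k^{-\tau_q}. \tag{3.1}$$

Let $H$ be a positive integer. Let $\eta^{(1)}$ be the function (3.1) for the $H$ diagonal cubes $((i-1)/H,i/H)^L$. For $M<\infty$, let $\eta^{(2)}$ be the function (3.1) for the single cube $(0,1/(3HM))^L$. Thus
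$$\|\eta^{(1)}\|_q\asymp H^{-(\sigma_q+\tau_q)},\qquad\|\eta^{(2)}\|_q\asymp(HM)^{-\sigma_q}. \tag{3.2}$$
Call $\gamma$ *$H$-dense* if, on every axis, at least half of the intervals $((i-1)/H,i/H)$ contain $m$ or more knots.

**Lemma 3.3.** *If $\gamma$ is not $H$-dense, then $\operatorname{dist}_q(\eta^{(1)},\mathbb G_\gamma)\ge c\|\eta^{(1)}\|_q$. If also $\gamma\in\Gamma(M)$ with $M<\infty$, the same inequality holds for $\eta^{(2)}$.*

**Proof of Theorem 2.1.** The upper bound is Lemma 3.1. For the lower bound take $H=J+m$. An $H$-dense vector gives a space of dimension greater than $(mH/2)^L\ge H^L$. So none of the competing vectors is $H$-dense, and Lemma 3.3 and (3.2) apply. □

In a sum of tensor products, several summands might cooperate to fit one bump. We control this by recording where their grids have vertices. Let $I_i$ and $I_i'$ be the open left and right halves of $((i-1)/H,i/H)$. For $\mathbf i\in\{1,\dots,H\}^L$, put $Q_{\mathbf i}=\prod_lI_{i_l}$ and $Q'_{\mathbf i}=\prod_lI'_{i_l}$.

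Given $\mathbb G\in\mathcal S(R)$, fix a representation with $R$ summands, repeating one if necessary. Let $A_{rl}$ be the set of $i$ for which $I_i$ contains a knot of the $r$th summand on axis $l$, and choose one such knot $t_{rli}$. Set
$$D(\mathbb G)=\bigcup_{r=1}^R A_{r1}\times\dots\times A_{rL}.$$
For $\mathbf i\in D(\mathbb G)$, take the first $r$ whose product contains $\mathbf i$, and define
$$f_{\mathbf i}(x)=\prod_{l=1}^L(x_l-t_{rli_l})_+^{m-1}\in\mathbb G. \tag{3.3}$$
Choose any points $x_{\mathbf j}\in Q'_{\mathbf j}$. Then $f_{\mathbf i}(x_{\mathbf j})\ne0$ exactly when $\mathbf i\le\mathbf j$ coordinatewise. In lexicographic order, the matrix $(f_{\mathbf i}(x_{\mathbf j}))_{\mathbf i,\mathbf j\in D(\mathbb G)}$ is therefore triangular with nonzero diagonal. It follows that the functions (3.3) are linearly independent on any set that meets every $Q'_{\mathbf j}$. In particular, $\#D(\mathbb G)\le\dim\mathbb G$.

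**Lemma 3.4.** *For all $H,R\ge1$ there is an $\eta\in\mathcal B$ with $\|\eta\|\asymp H^{-\sigma}\min(RH,H^L)^{-\tau}$ such that $\operatorname{dist}(\eta,\mathbb G)^2\ge\|\eta\|^2/2$ whenever $\mathbb G\in\mathcal S(R)$ and $\#D(\mathbb G)\le H^L/16$.*

**Proof of Theorem 2.4.** Observe that $J^{-\sigma}\min(RJ,J^L)^{-\tau}=\max(J^{-\beta}R^{-\tau},J^{-s})$. For the upper bound, use Lemma 3.2 with the largest power of two $J$ for which $CJ^L\le N$. If there is none, then $N$ is bounded and the bound is trivial. For the lower bound, use Lemma 3.4 with $H=\lceil(16N)^{1/L}\rceil$. □

## 4. Proofs of the statistical results

### 4.1. A preliminary lemma

The next lemma combines localization by concavity, as in Huang (2001), with a union bound over linear spaces. We use Theorem 4 of Adamczak (2008) in the following form. Let $Z=\sup_f|(E_n-E)f|$ over a separable class with variances at most $v$, and let $F$ be an envelope of the centered class. Then
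$$P(Z\ge2EZ+t)\le\exp(-cnt^2/v)+3\exp\big(-cnt/\|\max\nolimits_{i\le n}F(W_i)\|_{\psi_1}\big), \tag{4.1}$$
where $\|\cdot\|_{\psi_1}$ is the exponential Orlicz norm.

**Lemma 4.1.** *Suppose that Condition 2.1 holds and that $n\varepsilon^2\to\infty$. Let $\mathcal G\subset\mathbb H$ and $g^*\in\mathcal G$ be nonrandom, with $\|g^*\|_\infty\lesssim1$ and $\|g^*-\eta\|\lesssim\varepsilon$. Put $\mathcal D=\{t(g-g^*):g\in\mathcal G,\ 0\le t\le1\}$, and assume the following.*

(a) *For each fixed $A$, $\sup\{\|u\|_\infty:u\in\mathcal D,\ \|u\|\le A\varepsilon\}=o(1/\log n)$.*

(b) *There are $\exp(O(n\varepsilon^2))$ linear spaces of continuous functions, each of dimension $O(n\varepsilon^2)$, such that every $u\in\mathcal D$ with $\|u\|_\infty\le1$ is within $1/n$ in supremum norm of a member of one of them.*

*Then, with probability tending to one, every $g\in\mathcal G$ with $\ell(g)\ge\ell(g^*)$ satisfies $\|g-g^*\|+\|g-g^*\|_n\le C\varepsilon$ and $\|g-g^*\|_\infty\le1$.*

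**Proof.** Let $A$ be a large constant. The other constants in the displays below do not depend on it. Put
$$\nu(u)=(E_n-E)\big[\varphi((g^*+u)(U),W)-\varphi(g^*(U),W)\big].$$
Suppose that $\ell(g)\ge\ell(g^*)$ and $\|g-g^*\|\ge A\varepsilon$. By concavity there is a $u\in\mathcal D$ with $\|u\|=A\varepsilon$ and $\ell(g^*+u)\ge\ell(g^*)$. By (a) and Condition 2.1(ii), for large $A$ and then large $n$,
$$\nu(u)\ge\Lambda(g^*)-\Lambda(g^*+u)\ge c_1A^2\varepsilon^2. \tag{4.2}$$
The approximant $\tilde u$ from (b) has $\|\tilde u\|\le2A\varepsilon$ and $\|\tilde u\|_\infty\le1/\log n$. Also, uniformly in $u$,
$$|\nu(u)-\nu(\tilde u)|\lesssim(E_nT+ET)/n=o_P(\varepsilon^2).$$

For a space $V$ in (b), let $Z_V$ be the supremum of $|\nu(v)|$ over $v\in V$ with $\|v\|\le2A\varepsilon$ and $\|v\|_\infty\le1/\log n$. Let $(e_k)$ be an orthonormal basis of $V$. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and the Cauchy–Schwarz inequality give
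$$EZ_V\lesssim A\varepsilon\Big(n^{-1}\sum_kE[T^2e_k^2(U)]\Big)^{1/2}\lesssim A\varepsilon^2 .$$
The variances in this class are $O(A^2\varepsilon^2)$. Its centered envelope is at most $C(T+ET)/\log n$, so the Orlicz norm in (4.1) is bounded. For large $A$ it follows that
$$P(Z_V\ge c_1A^2\varepsilon^2/2)\le4\exp(-cA^2n\varepsilon^2).$$
The sum over $V$ tends to zero when $A$ is large. So, with probability tending to one, (4.2) is impossible, and $\ell(g)\ge\ell(g^*)$ implies $\|g-g^*\|<A\varepsilon$.

The supremum norm bound now follows from (a). The estimate for $Z_V$ also holds with $(E_n-E)v^2$ in place of $\nu(v)$, since $a\mapsto a^2$ is Lipschitz on $[-1,1]$. Applying it to the approximant of $g-g^*$ gives the empirical norm bound. □

### 4.2. Upper bounds

If $\mathbb H$ consists of functions with integral zero, we subtract the integral from the approximants in Lemmas 3.1 and 3.2. All our spline spaces contain the constants, so this affects only constant factors.

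**Proof of Theorem 2.2.** Write $\varepsilon=\varepsilon_n(M)$. Since $M\le M_n^*$,
$$(JM)^{-\sigma}\asymp\varepsilon,\qquad J^{-\beta}\lesssim\varepsilon,\qquad J\gtrsim n^{1/(2\beta+L)},\qquad (JM)^L\lesssim\varepsilon^{-2}\le n .$$
Let $\mathcal G$ be the set over which $\ell$ is maximized, and take $g^*$ from Lemma 3.1 with $q=2$. We check the hypotheses of Lemma 4.1.

The spans on each axis sum to $m-1$, so each is at least $c/(JM)$. The B-spline coefficients of $g\in\mathbb G_\gamma$ are bounded by $C\|g\|_\infty$, whatever the knots (Stone and Huang, 2002, (A.12)). The differentiation formula for B-spline series divides differences of coefficients by spans. Hence $g$ has Lipschitz constant at most $CJM\|g\|_\infty$.

Apply this separately to $tg$ and $tg^*$. It shows that $u=t(g-g^*)\in\mathcal D$ has Lipschitz constant at most $CJM(1+\|u\|_\infty)$. With $b=\min(1,\|u\|_\infty)$, we then have $|u|\ge b/2$ within distance $cb/(JM)$ of a maximum point of $|u|$. If $\|u\|\le A\varepsilon$, it follows that
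$$b^{L+2}\lesssim(JM)^L\|u\|^2\lesssim A^2(JM)^{L-2\sigma}.$$
The right side is bounded by a negative power of $n$, which proves (a).

For (b) we use (A.19) of Stone and Huang (2002), with its dependence on $M$ written out. If $\gamma,\tilde\gamma\in\Gamma(J,M)$, and $g\in\mathbb G_\gamma$ and $\tilde g\in\mathbb G_{\tilde\gamma}$ have the same B-spline coefficients, then
$$\|g-\tilde g\|_\infty\le CJM\,|\gamma-\tilde\gamma|_\infty\|g\|_\infty. \tag{4.3}$$
Let $\tilde\gamma$ range over an $n^{-3}$-net of $\Gamma(J,M)$ with at most $(n^3+1)^{LJ}$ points, and use the spaces $\mathbb G_{\tilde\gamma}+\operatorname{span}(g^*)$. If $\|u\|_\infty\le1$, then $\|tg\|_\infty\lesssim1$, so (4.3) gives the required accuracy. Since $L\ge2$, we have $J\log n=o(J^L)$, and (b) follows.

Lemma 4.1 now gives the error bound. It also shows that $\{g\in\mathcal G:\ell(g)\ge\ell(g^*)\}$ is uniformly bounded. This set is then compact, by (4.3), the compactness of $\Gamma(J,M)$ and the continuity of $\ell$. So the maximum is attained. □

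**Proof of Theorem 2.5(i).** Put $\varepsilon=\delta_n(R)$, and choose a power of two $J$ with $J^L\asymp n\varepsilon^2$. Then $J\gtrsim n^{1/(2s+L)}$ and $R\lesssim J^{L-1}$. In Lemma 3.2 we therefore have $K\asymp RJ$ and $J^{-\sigma}K^{-\tau}\asymp\varepsilon$. Use the family and the approximant $g^*$ from that lemma.

By Lemma 3.2(ii), $u\in\mathcal D$ and $\|u\|\le A\varepsilon$ imply $\|u\|_\infty^2\lesssim A^2J^{L-2\sigma}$, which gives (a). For (b), adjoin $g^*$ to each space of the family. Lemma 4.1 applies, and the maximum is attained because there are finitely many spaces, each of finite dimension. Finally, $\|g^*-\eta\|_n=O_P(\varepsilon)$ by Markov's inequality. □

### 4.3. The lower bound for one tensor product

Assume Condition 2.2 for the rest of Section 4. Let $H=H_n$ be integers with $n^c\le H^L\le\sqrt n$, and put $e_n=(H^L/n)^{1/2}$. A box is a product of intervals. With probability tending to one,
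$$P_n(Q)\le C\{\operatorname{vol}(Q)+n^{-1}\log n\}\quad\text{for all boxes }Q, \tag{4.4}$$
$$P_n(Q'_{\mathbf i})\ge cH^{-L}\quad\text{for all }\mathbf i. \tag{4.5}$$
Both follow from Chernoff's inequality and a union bound. For (4.4), first round the endpoints outward to multiples of $1/n$. We condition on a design satisfying (4.4) and (4.5), and write $\xi$ for the vector of errors.

**Lemma 4.2.** *With probability tending to one, for every $H$-dense $\gamma$ there is a $w\in\mathbb G_\gamma$ with $\|w\|_\infty\le1$ and $\langle\xi,w\rangle_n\ge ce_n$.*

**Proof.** Put $d=\lfloor H/6\rfloor$. On a given axis, choose $3d$ of the intervals $((i-1)/H,i/H)$ that contain at least $m$ knots, and number them from left to right. In the $k$th interval take $m$ consecutive knots, which are not all equal. Let $S_k$ be the distribution function of the B-spline of order $m-1$ on these knots, normalized to have integral one. Then $S_k$ belongs to the spline space on that axis, and it rises from 0 to 1 within the interval.

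The functions $S_{3k-2}-S_{3k}$, $1\le k\le d$, take values in $[0,1]$ and are nonzero on disjoint sets. Each equals one on a whole grid interval and has at most $2m+1$ polynomial pieces. Taking products over the axes gives a *system* of $d^L$ functions $b_{\mathbf k}\in\mathbb G_\gamma$ that are nonzero on disjoint sets. By (4.5), $\|b_{\mathbf k}\|_n^2\ge cH^{-L}$.

For a fixed system, the variables $\langle\xi,b_{\mathbf k}\rangle_n$ are independent centered normals with variances at least $c/(nH^L)$. Each exceeds a quarter of its standard deviation in absolute value with probability at least $0.8$. By Hoeffding's inequality,
$$\sum_{\mathbf k}|\langle\xi,b_{\mathbf k}\rangle_n|\ge cH^L(nH^L)^{-1/2}=ce_n \tag{4.6}$$
except with probability $\exp(-cH^L)$.

It remains to make (4.6) uniform in the system. Evaluate a univariate factor at the $n$ design coordinates on its axis. The resulting vector lies in $[0,1]^n$, and in one of at most $(n+1)^{2m}$ linear spaces of dimension at most $m(2m+1)$. By the volume bound for covering numbers, all such vectors can be divided into $n^C$ classes of $\ell_\infty$ diameter at most $n^{-2}$. A system has $Ld$ factors, so the systems fall into $\exp(O(H\log n))$ classes.

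Choose one system from each nonempty class, using only the design. Since $H\log n=o(H^L)$, inequality (4.6) holds for all the chosen systems with probability tending to one. Within a class, its left side varies by at most $Ld^Ln^{-2}E_n|\xi|=o_P(e_n)$. Thus (4.6) holds for all systems, with a smaller $c$. Take $w=\sum_{\mathbf k}\operatorname{sign}(\langle\xi,b_{\mathbf k}\rangle_n)\,b_{\mathbf k}$. □

For unrestricted knots, the empirical and $L_2$ norms on $\mathbb G_\gamma$ need not be comparable. The next lemma shows that cells too small for such a comparison cannot absorb the noise found in Lemma 4.2.

**Lemma 4.3.** *There is a $c_0>0$ such that the following has probability tending to one. If $\|\eta\|_n\le e_n$, $\gamma$ is $H$-dense and $\dim\mathbb G_\gamma\le\sqrt n$, then every least squares fit in $\mathbb G_\gamma$ satisfies*
$$\|\hat\eta_\gamma\|+\|\eta\|_n\ge c_0e_n .$$

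**Proof.** The normal equation for the function $w$ of Lemma 4.2 gives
$$E_n|\hat\eta_\gamma|+\|\eta\|_n\ge\langle\hat\eta_\gamma-\eta,w\rangle_n=\langle\xi,w\rangle_n\ge ce_n. \tag{4.7}$$
The knots partition the cube into at most $\sqrt n$ boxes, which we call cells. On each cell, $\hat\eta_\gamma$ is a polynomial of coordinate degree less than $m$. Call a cell large if its volume is at least $n^{-1}\log n$, and small otherwise. For a large cell $Q$, (4.4) and the equivalence of norms on polynomials give
$$E_n(|\hat\eta_\gamma|1_Q)\lesssim\operatorname{vol}(Q)\sup_Q|\hat\eta_\gamma|\lesssim\int_Q|\hat\eta_\gamma| .$$
So the large cells contribute at most $C\|\hat\eta_\gamma\|$ to $E_n|\hat\eta_\gamma|$.

Put $a_n=n^{-1/2}\log n$. By (4.4), the small cells have total empirical measure $O(a_n)$. Boxes cut out at most $(n+1)^{2L}$ subsets of the design. For each subset, project $\xi$ on the polynomials of coordinate degree less than $m$ restricted to that subset. The squared Euclidean length of this projection is chi-squared with at most $m^L$ degrees of freedom. With probability tending to one, all these squared lengths are at most $C\log n$.

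The space $\mathbb G_\gamma$ is contained in the piecewise polynomials on its cells. Summing over cells therefore gives $\|\hat\eta_\gamma\|_n\le\|\eta\|_n+Ca_n^{1/2}$. By the Cauchy–Schwarz inequality, the small cells contribute at most $C(e_na_n^{1/2}+a_n)=o(e_n)$ to $E_n|\hat\eta_\gamma|$. The result follows from (4.7). □

**Proof of Theorem 2.3.** Take $H=\lceil(n\varepsilon_n^2(M))^{1/L}\rceil$. Then $e_n\asymp\varepsilon_n(M)$, and $n^c\le H^L\le\sqrt n$ for large $n$. For a small constant $\theta\in(0,1)$, put $\eta_n=\theta\eta^{(1)}$ if $M\ge M_n^*$, and $\eta_n=\theta\eta^{(2)}$ otherwise. In both cases (3.2) gives $\|\eta_n\|\asymp\theta e_n$.

The cubes that carry $\eta_n$ have volume at least $n^{-1}\log n$ for large $n$. This is clear in the first case, and in the second it follows from $(HM)^{-L}\ge(HM)^{-2\sigma}\asymp H^L/n$. Hence (4.4) gives $\|\eta_n\|_n\lesssim\theta e_n$.

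If $\gamma$ is not $H$-dense, Lemma 3.3 gives $\|\hat\eta_\gamma-\eta_n\|\gtrsim\theta e_n$. If it is $H$-dense, Lemma 4.3 gives $\|\hat\eta_\gamma-\eta_n\|\ge(c_0-C\theta)e_n$. A sufficiently small $\theta$ completes the proof. □

### 4.4. The lower bound for sums

We use Warren's (1968) bound, in the form that allows zero signs (Pollack and Roy, 1993). It states that $S\ge d$ real polynomials of degree at most $k$ in $d$ variables have at most $(CkS/d)^d$ sign vectors.

**Lemma 4.4.** *Suppose that $RH\log n=o(H^L)$. With probability tending to one, every least squares fit $\hat\eta$ in every $\mathbb G\in\mathcal S(R)$ with $\#D(\mathbb G)>H^L/16$ satisfies $\|\hat\eta-\eta\|_n\ge ce_n$.*

**Proof.** Let $F$ be the matrix with $n$ rows whose columns are the functions (3.3) evaluated at the design. By (4.5) and the triangularity noted after (3.3), it has full column rank. Put $\Pi=F(F^\top F)^{-1}F^\top$. The normal equations imply $\Pi(\hat\eta-\eta)=\Pi\xi$, where functions are identified with their vectors of values at the design. Hence
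$$\|\hat\eta-\eta\|_n\ge n^{-1/2}|\Pi\xi|,$$
where $|\cdot|$ is the Euclidean norm.

We count the possible $\Pi$ up to a small error. Put $d=RLH$. There are at most $2^d$ choices of the sets $A_{rl}$. Given these, there are at most $(n+1)^d$ ways to specify which design coordinates exceed each $t_{rli}$. Fix both choices. The entries of $F$ are then polynomials of degree at most $Lm$ in at most $d$ variables $t_{rli}$. So $\Pi_{ab}=p_{ab}/\Delta$, where $\Delta=\det(F^\top F)>0$, and $p_{ab}$ and $\Delta$ are polynomials of degree at most $2Lmn$.

The signs of the polynomials
$$p_{ab}-jn^{-3}\Delta,\qquad 1\le a,b\le n,\quad j\in\mathbb Z,\quad|j|\le n^3,$$
determine every entry of $\Pi$ to within $n^{-3}$. By Warren's bound, all the possible projections therefore fall into $\exp(O(RH\log n))$ classes of diameter at most $n^{-2}$ in operator norm.

Choose one projection from each nonempty class, using only the design. For each choice, $|\Pi\xi|^2$ is chi-squared with more than $H^L/16$ degrees of freedom. It is thus at least $H^L/32$ except with probability $\exp(-cH^L)$. A union bound, together with $P(|\xi|\le n)\to1$, proves the lemma. □

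**Proof of Theorem 2.5(ii).** Take $H=\lceil(n\delta_n^2(R))^{1/L}\rceil$. For large $n$, we have $H\ge n^{1/(2s+L)}$ and $H^L\le\sqrt n$. In particular $H^{L-1}\ge R_n^*$, so $RH\log n=o(H^L)$. Let $\eta_n$ be the function in Lemma 3.4, for which
$$\|\eta_n\|\asymp H^{-\beta}R^{-\tau}\asymp e_n\asymp\delta_n(R).$$
Apply Lemma 3.4 if $\#D(\mathbb G)\le H^L/16$, and Lemma 4.4 otherwise. □

## Appendix A. Proofs of the lemmas in Section 3

Let $B_{j\nu}$ be the tensor product B-splines of order $m$ with knots in $2^{-j}\mathbb Z$ that do not vanish identically on the cube. There are $(2^j+m-1)^L$ of them at level $j$, and we normalize them to sum to one. Since $s<m-1+1/p$, the decomposition of DeVore and Popov (1988, Section 5) gives, for $\eta\in\mathcal B$,
$$\eta=\sum_{j\ge0}\sum_\nu b_{j\nu}B_{j\nu},\qquad\Big(\sum_\nu|b_{j\nu}|^p\Big)^{1/p}\lesssim2^{-j(s-L/p)} .$$
The series converges uniformly, and all its subseries are bounded by a common constant.

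We thin the series level by level, in the manner of Birgé and Massart (2000). Fix $\alpha\in(0,\sigma_q/\tau_q)$. Let $j_0\ge0$ be an integer, let $K\ge1$, and let $I\in\{0,1,\dots,\infty\}$. Keep all terms of level at most $j_0$. At level $j_0+i$, for $1\le i\le I$, keep the $k_i=\lfloor K2^{-i\alpha}\rfloor$ terms whose coefficients are largest in absolute value. Let $g$ be the sum of the terms kept.

Deleting the $k$ largest entries of a vector $b$ leaves an $\ell_q$ norm of at most $(k+1)^{-\tau_q}|b|_p$. Also $\|\sum_\nu c_\nu B_{j\nu}\|_q\lesssim2^{-jL/q}|c|_q$. Hence $\|g\|_\infty\lesssim1$ and
$$\|g-\eta\|_q\lesssim\sum_{1\le i\le I}2^{-(j_0+i)\sigma_q}(K2^{-i\alpha})^{-\tau_q}+\sum_{i>I}2^{-(j_0+i)\sigma_q}\lesssim2^{-j_0\sigma_q}\big(K^{-\tau_q}+2^{-I\sigma_q}\big). \tag{A.1}$$
What remains is to fit the retained terms into tensor products.

**Proof of Lemma 3.1.** For bounded $J$, use equally spaced knots and $g=0$. Otherwise take $K=2^{j_0}$. Let $I\ge1$ be the largest integer with $2^I\le M/(m-1)$, or $I=\infty$ if $M=\infty$.

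On each axis, use as simple knots the interior multiples of $2^{-j_0}$ and the interior knots of all the retained B-splines. There are at most $2^{j_0}+(m+1)\sum_ik_i\le C2^{j_0}$ of them. Choose the largest $j_0$ with $C2^{j_0}\le J$. The ratio of the longest gap between knots to the shortest is at most $2^I$.

Bisect a longest gap repeatedly until there are exactly $J$ knots. A bisection cannot raise the ratio above the larger of 2 and its previous value. Each span consists of between 1 and $m-1$ gaps, so the mesh ratio is at most $(m-1)2^I\le M$. The resulting space contains $g$, and (A.1) gives the bound. □

**Proof of Lemma 3.2.** Take $q=2$, $2^{j_0}=J$, $I=\infty$ and $\alpha=L/(2\tau)$. Then $L\le\alpha<\sigma/\tau$. Apply the thinning with $K'=R'J$ in place of $K$, where $R'\in[1,J^{L-1}]$ will be chosen below.

The levels $j_0+i$ with $2^{i\alpha}\ge R'$ contain $O(J)$ retained terms in all. These terms, together with all levels up to $j_0$, lie in one tensor product space with $O(J)$ knots per axis.

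Now let $i\ge1$ satisfy $2^{i\alpha}<R'$. Put $R_i=R'2^{-i/2}\ge1$ and $r_i=\lceil R_i^{1/(L-1)}\rceil\le J$. On each of the first $L-1$ axes, divide the B-spline indices of level $j_0+i$ into $r_i$ consecutive blocks of nearly equal size. This divides the level into $r_i^{L-1}\asymp R_i$ tubes parallel to the last axis.

Each tube that contains $k\ge1$ retained terms receives its own tensor product. On the first $L-1$ axes, use all the interior knots of the B-splines in its blocks. On the last axis, use only those of the $k$ retained terms. This space contains those terms, and its dimension is $O(k(J2^i/r_i)^{L-1})$. The total dimension at this level is at most
$$Ck_i\frac{(J2^i)^{L-1}}{R_i}\le CJ^L2^{-i(\alpha-L+1/2)}\le CJ^L2^{-i/2}.$$
Summing over $i$ gives dimension $O(J^L)$.

The number of tube spaces is at most $C_1R'$, and it is zero if $R'=1$. Take
$$R'=\min\{J^{L-1},\max(1,(R-1)/C_1)\}.$$
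Then there are at most $R$ summands, and $K'\asymp K$. Property (i) follows from (A.1).

The family consists of the spaces so constructed as the retained index sets vary. Since $k_i\le J^L2^{-i\alpha}$, the inequality $\binom ak\le(ea/k)^k$ bounds the logarithm of their number by
$$\sum_{i\ge1}J^L2^{-i\alpha}\log\big(C2^{i(L+\alpha)}\big)\lesssim J^L.$$

Finally, $k_i=0$ when $2^{i\alpha}>K'$. So every function in the span of the family is piecewise polynomial, of coordinate degree less than $m$, on a common dyadic grid with at most $J(K')^{1/\alpha}$ intervals per axis. Equivalence of norms on each grid cube gives $\|u\|_\infty^2\lesssim J^LK^{L/\alpha}\|u\|^2$, which is (ii). □

The last two proofs use the following observation. Let $Q$ be a cube, and cut it into $m$ equal open slabs along axis $l$. Suppose that the interval defining one slab contains no knot on that axis. The function $\chi$ is orthogonal to polynomials of degree less than $m$. By Fubini's theorem, the restriction of $\psi_Q$ to this slab is therefore orthogonal to $\mathbb G_\gamma$. This has two consequences.

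First, if some side of $Q$ contains no knot, then $\psi_Q$ is orthogonal to $\mathbb G_\gamma$.

Second, if some side contains fewer than $m$ knots, then at least one slab is free of knots. For $g\in\mathbb G_\gamma$, the integral of $(\psi_Q-g)\psi_Q$ over that slab equals $\|\psi_Q\|^2/m\asymp\operatorname{vol}(Q)$. Hölder's inequality then gives
$$\|(\psi_Q-g)1_Q\|_q\ge c\|\psi_Q\|_q,\qquad g\in\mathbb G_\gamma. \tag{A.2}$$

**Proof of Lemma 3.3.** Choose an axis on which more than half of the grid intervals contain fewer than $m$ knots. Then (A.2) applies to more than half of the diagonal cubes, which proves the first assertion.

For the second, suppose that $(0,1/(3HM))$ contains $m$ knots on this axis. Then one span is shorter than $1/(3HM)$, so all spans are shorter than $1/(3H)$. Given a grid interval $(a,a+1/H)$, let $j\ge0$ be the largest index with $t_j\le a$. We have $a<t_{j+1}<a+1/(3H)$, and hence $t_{j+m}<a+2/(3H)$. So every grid interval contains $m$ knots, contrary to the choice of axis. It follows that (A.2) applies to the cube that carries $\eta^{(2)}$. □

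**Proof of Lemma 3.4.** Put $k=\min(2LRH,H^L)$. We claim that some $k$-element set $S\subset\{1,\dots,H\}^L$ has the following property: every union of $R$ product sets that has at most $H^L/16$ elements contains at most half of $S$.

This is clear if $k=H^L$. Otherwise draw $S$ uniformly without replacement. A fixed set with at most $H^L/16$ elements contains half of $S$ or more with probability at most $2^k16^{-k/2}=2^{-k}$. There are at most $2^{LRH}=2^{k/2}$ unions of $R$ product sets, so a suitable $S$ exists.

Let $\eta$ be the function (3.1) for the cubes $Q_{\mathbf i}$, $\mathbf i\in S$. It has the stated norm. If $\mathbf i\notin D(\mathbb G)$, then each summand of $\mathbb G$ has no knot in some side of $Q_{\mathbf i}$. So $\psi_{Q_{\mathbf i}}$ is orthogonal to every summand, and hence to $\mathbb G$. When $\#D(\mathbb G)\le H^L/16$, this holds for at least half of the indices in $S$. The bumps are mutually orthogonal and have equal norms, so Bessel's inequality gives $\operatorname{dist}(\eta,\mathbb G)^2\ge\|\eta\|^2/2$. □
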